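# The Limits of Adapting to the Number of Switches: Multi-Armed Bandits with an Unknown Period

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang [Zha26] gave a bandit algorithm whose regret against an oblivious adversary is $\tilde O(\sqrt{(S+1)KT})$ for every number $S$ of comparator switches at once, with $K$ arms and $T$ rounds. We show that this guarantee does not survive adding one integer parameter to the comparator. Let the comparator repeat with an arbitrary period and switch at most $S$ times within a period. The same rate is attainable if either the period or $S$ is known. If neither is known, every algorithm with static regret $R$ has regret $\Omega(SKT/(R\log S))$, for all $S$ up to roughly $(T/K^2)^{1/6}$. This is the trade-off that an adaptive adversary forces in the ordinary switching problem, but here it is forced by independent Bernoulli losses. The proof uses the large sieve. We also determine the effect of partial knowledge. With $M$ candidate periods, or more generally $M$ candidate orderings of time, we give an algorithm with regret $\tilde O(R+\sqrt{(S+1)KT}+\min\{S+1,M\}KT/R)$. For $M\le(T/K)^{2/7}$, a matching lower bound shows that the worst-case price of not knowing $S$ is $\tilde\Theta(M^{1/4})$.

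## 1 Introduction

A bandit algorithm must explore more to compete with a comparator that switches often, and this exploration increases its regret to a fixed arm. Against an adaptive adversary the conflict is unavoidable: static regret $R$ forces $S$-switching regret of order $SKT/R$ [MZ21]. Against an oblivious adversary, Zhang [Zha26] showed that it disappears. His algorithm tests randomly chosen time intervals for an arm that beats the current learner, and successful tests pay for faster learning.

This raises the question of how far obliviousness can take us. A modest next step is to let the comparator follow a *repeating* schedule with at most $S$ switches per period. Period $T$ gives the usual switching class. Allowing every period multiplies the number of comparators by at most $T$, which is comparable to allowing one more switch. For known $S$, the minimax regret is therefore unchanged up to logarithmic factors.

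> *Is adaptation to the number of switches still free against an oblivious adversary when the comparator may repeat with an unknown period?*

**Contribution.** We show that it is not, and we quantify the loss.

1. With an unknown period, static regret $R$ forces regret $\Omega(SKT/(R\log S))$ over a polynomial range of $S$ (Theorem 3.1). Optimal static regret thus forces a nearly linear dependence on $S$. The bound holds for every algorithm, already for two arms, and is tight up to logarithmic factors.
2. With $M$ candidate periods or orderings of time, the term $SKT/R$ can be replaced by $\sqrt{SKT}+\min\{S,M\}KT/R$ (Theorem 3.2). In particular, Zhang's rate extends to any known period.
3. This dependence on $M$ is optimal (Theorem 3.3). A parameter that takes $\log_2M$ bits to describe can therefore cost a factor $M^{1/4}$ in regret.

### 1.1 Related Works

**Switching regret and model selection.** EXP3.S attains $\tilde O(\sqrt{(S+1)KT})$ for known $S$ [ACFS02]. For stochastic losses with at most $S$ distribution changes, $S$ need not be known [AGO19, WL21]. The trade-off against adaptive adversaries is due to Marinov and Zimmert [MZ21], and Qian and Wei [QW26] extended it to two arms and deterministic losses. Both adversaries withdraw a good arm in response to the learner's pulls. Ours never reacts.

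Marinov and Zimmert also give stochastic lower bounds for specially constructed contextual policy classes. Their tight bound there is restricted to proper algorithms and does not grow with $K$. For arbitrary algorithms they obtain an impossibility result without the full trade-off. Our bound covers all algorithms, has the optimal dependence on $K$, and uses no context other than the round number. We borrow their use of an uninformative safe arm.

**Periodic bandits.** Oh, Appavoo and Gilbert [OAG19] compete with sequences that are constant on the parts of one of several partitions of time, given a bound on the number of parts. Our clocks are ordered versions of their partition functions. Chen, Wang and Wang [CWW20] study stochastic rewards with unknown periods. These bounds scale with the number of parts or the period lengths, and do not address an unknown number of switches within a period.

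**Techniques.** That roughly $\sqrt m$ weak signals among $m$ coordinates cannot be detected is classical [Ing97, Bar02]. Adaptive sampling usually makes sparse detection much easier [HCN11]. Our observation is that an unknown period removes this advantage, by the large sieve [MV73].

Our algorithm takes from [Zha26] the split into main and challenge rounds, randomized dyadic tests with a small initial weight, and doubling paid for by credit. Paying for exploration with negative regret also appears in [QW26]. The main learner uses sleeping experts [FSSW97, BM07], with a weight floor in the spirit of [HW98]. The new component is a separate testing budget for each clock.

## 2 Preliminaries and Notation

**Notation.** We write $[n]=\{1,\dots,n\}$, and $\log$ is the natural logarithm. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log T$. The letter $c$ denotes a positive absolute constant that may change between occurrences.

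**Problem setting.** Let $T>K\ge2$. A table $\ell\in[0,1]^{T\times K}$ is fixed in advance. In round $t$, the learner draws an arm $i_t\sim p_t$ and sees only $\ell_{t,i_t}$.

**Switching regret along a clock.** A *clock* is a map $\phi:[T]\to[T]$. The clock of period $P$ is $\phi_P(t)=1+((t-1)\bmod P)$, so $\phi_T$ is the identity. Let $\Phi_{\rm per}=\{\phi_1,\dots,\phi_T\}$.

The learner knows a family $\Phi$ of $M\le T$ clocks. For $0\le S<T$, let $\mathcal U_S$ consist of the sequences $v\circ\phi$, where $\phi\in\Phi$ and $v:[T]\to[K]$ satisfies $v(x)\ne v(x+1)$ for at most $S$ values of $x$. The worst-case regret of an algorithm is
$$\mathrm{Reg}_S=\sup_\ell\ \max_{u\in\mathcal U_S}\ \mathbb E\sum_{t=1}^T\big(\ell_{t,i_t}-\ell_{t,u(t)}\big).$$
For every $\Phi$, $\mathrm{Reg}_0$ is the usual static regret. The *price of adaptation* is
$$\rho(\Phi)=\inf_{\text{algorithms}}\ \max_S\ \frac{\mathrm{Reg}_S}{\sqrt{(S+1)KT}}.$$
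Zhang's theorem says that $\rho(\{\phi_T\})=O(\log^4T)$.

**Two known results.** For every horizon $n$, some distribution over loss tables forces static regret $\frac1{20}\min\{\sqrt{Kn},n\}$ [ACFS02, Theorem 5.1]. Using independent copies on $S+1$ consecutive intervals gives
$$\mathrm{Reg}_S\ge\tfrac1{40}\min\{\sqrt{(S+1)KT},\,T\}\qquad\text{if }\phi_T\in\Phi.\tag{1}$$

For $X\subseteq[T]$, let $Z(P,r)$ count the elements of $X$ congruent to $r$ modulo $P$. The large sieve inequality [MV73, Mon78] states that
$$\sum_{\text{primes }P\le Q}P\sum_{r=1}^P\Big(Z(P,r)-\frac{|X|}P\Big)^2\le(T+Q^2)|X|.\tag{2}$$

## 3 Lower Bound: Sparse Schedules with a Prime Period

**Construction intuition.** Cut the period into $m\approx S^2$ cells. One arm is worse than a safe arm by $\Delta$, except on about $S$ hidden cells, where it is better by $\Delta$. Classifying a cell takes about $1/\Delta^2$ pulls. We choose $\Delta$ so that the static guarantee permits somewhat fewer than $m/\Delta^2$ pulls of this arm.

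If these pulls are spread evenly over the cells, they do not even reveal whether good cells exist. A learner that knew the period would concentrate them. Testing about $m/S$ cells would find a good one at a small fraction of the budget. Without the period, the learner needs a set of rounds that is concentrated modulo most candidate periods at once. The large sieve says that no such set exists.

**Theorem 3.1 (unknown period).** *Let $S\ge24$ and $R>0$. Suppose that $\Phi$ contains $\phi_T$, and contains $\phi_P$ for at least $S^3K^2T/R^2$ primes $P\in[23S^2,\sqrt T]$. Then every algorithm with $\mathrm{Reg}_0\le R$ has*
$$\mathrm{Reg}_S\ge c\,\frac{SKT}{R\log S}.$$
*In particular, this holds for $\Phi_{\rm per}$ whenever $R\ge\sqrt{KT}$ and $24\le S\le c\,(\sqrt T/(K\log T))^{1/3}$.*

The proof uses the static guarantee on only one i.i.d. instance. The periodic instances have independent Bernoulli losses whose means change at most $S$ times within a period.

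**Theorem 3.2 (upper bound).** *For every family of $M\le T$ clocks and every $R\in[\sqrt{KT},T]$, Algorithm 1 satisfies, simultaneously for all $S$,*
$$\mathrm{Reg}_S=\tilde O\Big(R+\sqrt{(S+1)KT}+\min\{S+1,M\}\frac{KT}R\Big).$$

This gives $\mathrm{Reg}_0=\tilde O(R)$, and it matches Theorem 3.1 for $\sqrt{KT}\le R\le\sqrt{SKT}$. It also gives the rate $\tilde O(\sqrt{(S+1)KT})$ when either parameter is known. For a known period take $M=1$ and $R=\sqrt{KT}$. For known $S$ take $R=\min\{\sqrt{(S+1)KT},T\}$.

**Theorem 3.3 (optimal dependence on $M$).** *Let $1\le S<T$, $1\le M\le T$ and $R\ge\sqrt{KT}$, with $\min\{S,M\}^2\le R/K$. There is a family of at most $M$ clocks for which $\mathrm{Reg}_0\le R$ implies*
$$\mathrm{Reg}_S\ge c\Big(\min\{\sqrt{SKT},T\}+\min\{S,M\}\frac{KT}{R\log^2T}\Big).$$
*If $8\log M\cdot\log(KM)\le\log T$, all the clocks can be taken periodic.*

**Corollary 3.4.**

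1. *For $Q\le\sqrt T$, we have $\rho(\{\phi_1,\dots,\phi_Q,\phi_T\})=\tilde\Omega((Q/K)^{1/10})$. Hence $\rho(\Phi_{\rm per})=\tilde\Omega((T/K^2)^{1/20})$.*
2. *For $M\le(T/K)^{2/7}$, we have $\max_{|\Phi|\le M}\rho(\Phi)=\tilde\Theta(M^{1/4})$.*

**Proof overview.** Section 4 bounds the information gained by an arbitrary adaptive learner in terms of the number of cells it samples heavily. The large sieve bounds that number on average over primes, which proves Theorem 3.1. Section 5 proves Theorem 3.2. Appendix A obtains Theorem 3.3 by replacing the sieve with other counting arguments, and derives the corollary.

## 4 Proof of Theorem 3.1

Fix an integer $s\ge8$ and set $m=200s^2$. A *cell map* is a function $g=h\circ\phi$, where $\phi\in\Phi$ and $h:[T]\to[m]$ is nondecreasing. Its *cells* are the sets $g^{-1}(j)$ for $j\in[m]$. Given an integer $k\ge1$, a cell is *heavy* for $X\subseteq[T]$ if it contains more than $k$ elements of $X$.

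**Definition 4.1.** A nonempty finite list $\mathcal G$ of cell maps is *$(n,k)$-spread* if:

- every cell of every $g\in\mathcal G$ has at least $T/(4m)$ rounds; and
- for every $X$ with $|X|\le n$, the number of heavy cells of $g$, averaged over $g\in\mathcal G$, is at most $s$.

**Proposition 4.2.** *Suppose that $\phi_T\in\Phi$ and that an $(n,k)$-spread list exists, for an integer $1\le n\le mk$. Let $\Delta=1/(13\sqrt{k\log m})$. Then*
$$\mathrm{Reg}_0\le Kn\Delta/16\quad\Longrightarrow\quad\mathrm{Reg}_{3s}\ge c\,\Delta T/s.$$

Steps 1–3 prove the proposition. Cells are nonempty, so $m\le T$. If $n>T/(3200s)$, then $k>T/(800^2s^3)$, so $\Delta T/s\le800\sqrt{sT}$ and (1) suffices. We therefore assume $n\le T/(3200s)$.

**Step 1: define the environments.** All losses are independent Bernoulli variables. Under $\mathbb P_0$, arm $K$ has mean $1/2$ and every other arm has mean $1/2+\Delta$.

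Averaging the static guarantee over tables shows that the arms other than $K$ receive at most $Kn/16$ pulls in expectation. Since $K\le2(K-1)$, some arm $a\ne K$ has a pull count $N$ with $\mathbb E_0N\le n/8$. Thus
$$\mathbb P_0(N\ge n)\le1/8.\tag{3}$$

For $g\in\mathcal G$ and $B\subseteq[m]$, obtain $\mathbb P_{g,B}$ by lowering the mean of arm $a$ to $1/2-\Delta$ on $g^{-1}(B)$. Let $\mathbb P_g$ be the mixture in which each $j$ belongs to $B$ independently with probability $f=s/m$.

Let $\tau$ be the round of the $n$-th pull of $a$, or $T$ if there is none. A superscript $\tau$ denotes the law of the learner's random seed and its observations through round $\tau$. Let $X$ be the set of rounds up to $\tau$ in which $a$ is pulled. Then $|X|\le n$, and the law of $X$ under $\mathbb P_0$ does not depend on $g$.

**Step 2: bound the information by the number of heavy cells.**

**Lemma 4.3.** *Let $H_g$ be the number of cells of $g$ that are heavy for $X$. Then*
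$$\mathrm{KL}(\mathbb P_0^\tau\,\|\,\mathbb P_g^\tau)\le mf^2+4f\,(1+\mathbb E_0H_g).$$

*Proof.* Put $\xi=(1+2\Delta)/(1-2\Delta)$. Since $\Delta\le1/6$, we have $\xi\le2$ and $\log\xi\le6\Delta$.

For each cell $j$, start a likelihood ratio at $1$. Whenever $a$ is pulled in that cell, multiply the ratio by $\xi$ if the loss is $0$ and by $1/\xi$ if it is $1$. This process is a $\mathbb P_0$-martingale. Let $\Lambda_j$ be its value at $\tau$, so $\mathbb E_0\Lambda_j=1$.

The density of $\mathbb P^\tau_{g,B}$ with respect to $\mathbb P^\tau_0$ is $\prod_{j\in B}\Lambda_j$. Averaging over $B$ gives the density $\prod_j(1+f(\Lambda_j-1))$. Therefore
$$\mathrm{KL}(\mathbb P_0^\tau\,\|\,\mathbb P_g^\tau)=\sum_{j=1}^m\mathbb E_0\big[-\log(1+f(\Lambda_j-1))\big].$$
This identity does not require the $\Lambda_j$ to be independent.

Let $E_j$ be the event that the $j$-th ratio exceeds $2$ at some time up to $\tau$, and write $x=f(\Lambda_j-1)$. If $\Lambda_j\le2$, then $|x|\le f\le1/2$, so $-\log(1+x)\le-x+f^2$. If $\Lambda_j>2$, then $-\log(1+x)\le0\le-x+f\Lambda_j$. In both cases,
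$$-\log(1+x)\le-x+f^2+f\Lambda_j\mathbf 1_{E_j}.$$
We have $\mathbb E_0x=0$. The ratio is at most $4$ when it first exceeds $2$, so optional stopping gives $\mathbb E_0[\Lambda_j\mathbf 1_{E_j}]\le4\mathbb P_0(E_j)$.

If $E_j$ occurs, then either cell $j$ is heavy or its ratio exceeds $2$ within its first $k$ updates. The increments of the log-ratio have nonpositive conditional mean and absolute value at most $6\Delta$. By the maximal Azuma–Hoeffding inequality, the second event has probability at most
$$\exp\Big(-\frac{(\log2)^2}{72k\Delta^2}\Big)\le\frac1m.$$
Hence $\sum_j\mathbb P_0(E_j)\le1+\mathbb E_0H_g$, and the lemma follows. ∎

**Step 3: turn indistinguishability into regret.** Since $\mathcal G$ is spread, some $g$ has $\mathbb E_0H_g\le s$. For this $g$, the divergence is at most $6s^2/m=0.03$. Pinsker's inequality bounds the total variation distance by $1/8$. The event $\{N\ge n\}$ is determined at time $\tau$, so (3) gives $\mathbb P_g(N\ge n)\le1/4$.

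By Chebyshev's inequality, $s/2\le|B|\le3s/2$ with probability at least $1-4/s\ge1/2$. Hence some $B$ in this size range has $\mathbb P_{g,B}(N\ge n)\le1/2$.

Let $u$ play $a$ on $g^{-1}(B)$ and $K$ elsewhere. Because $h$ is nondecreasing, $u$ has at most $2|B|\le3s$ switches along its clock. It minimizes the mean loss in every round. The set $g^{-1}(B)$ has at least $sT/(8m)=T/(1600s)$ rounds, and each of them costs at least $\Delta$ unless $a$ is pulled. Averaging over tables,
$$\mathrm{Reg}_{3s}\ge\Delta\,\mathbb E_{g,B}\Big[\Big(\frac T{1600s}-N\Big)_+\Big]\ge\frac{\Delta T}{6400s}.$$
This proves Proposition 4.2. ∎

**Step 4: show that prime periods are spread.** For a prime $P\in[m,T]$, cut $[P]$ into $m$ consecutive *arcs* of size $\lfloor P/m\rfloor$ or $\lceil P/m\rceil$. Let $g_P(t)$ be the index of the arc containing $\phi_P(t)$.

Each arc has between $P/(2m)$ and $2P/m$ residues, and each residue occurs at least $T/(2P)$ times in $[T]$. So every cell of $g_P$ has at least $T/(4m)$ rounds.

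**Lemma 4.4.** *If $\mathcal P$ is a set of at least $4T/(sk)$ primes in $[m,\sqrt T]$, then $(g_P)_{P\in\mathcal P}$ is $(mk/4,\,k)$-spread.*

*Proof.* Let $|X|\le mk/4$, and let $W$ be an arc modulo $P$ whose cell is heavy. Since $|W||X|/P\le k/2$, we have $\sum_{r\in W}(Z(P,r)-|X|/P)>k/2$. By Cauchy–Schwarz,
$$P\sum_{r\in W}\Big(Z(P,r)-\frac{|X|}P\Big)^2\ge\frac{Pk^2}{4|W|}\ge\frac{mk^2}8.$$
By (2) with $Q=\sqrt T$, these quantities sum to at most $2T|X|\le Tmk/2$ over all primes and arcs. The total number of heavy cells is therefore at most $4T/k\le s|\mathcal P|$. ∎

**Step 5: choose the parameters.** Let $\mathcal P$ be the set of primes in Theorem 3.1. Set
$$s=\lfloor S/3\rfloor,\qquad k=\Big\lceil\frac{18R^2\log m}{K^2s^4}\Big\rceil,\qquad n=\frac{mk}4.$$
Then $m\le23S^2$ and $4T/(sk)\le s^3K^2T/R^2\le|\mathcal P|$, so Lemma 4.4 applies. Also,
$$\frac{Kn\Delta}{16}=\frac{200Ks^2\sqrt k}{832\sqrt{\log m}}\ge R.$$

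Both $|\mathcal P|$ and $s$ are at most $\sqrt T$, so $R^2\ge s^3K^2\sqrt T\ge K^2s^4$. It follows that $k\le19R^2\log m/(K^2s^4)$ and $\Delta\ge Ks^2/(57R\log m)$. Proposition 4.2 now gives
$$\mathrm{Reg}_S\ge\mathrm{Reg}_{3s}\ge c\,\frac{SKT}{R\log S}.$$

For the last assertion of the theorem, $R\ge\sqrt{KT}$ means that $S^3K$ primes suffice. Chebyshev's estimate supplies $\Omega(\sqrt T/\log T)$ primes in $[\sqrt T/2,\sqrt T]$, and $23S^2\le\sqrt T/2$ in the stated range. ∎

## 5 Algorithm: A Testing Budget for Each Clock

**Algorithm intuition.** The lower bound exploits the fact that tests for different clocks cannot be shared. We therefore start each clock with a $1/(2M)$ share of the testing budget. A clock doubles its share when its tests succeed often enough, and the main rate doubles when the total share exceeds one. The correct clock may miss an advantage of about $MKT/R$ before its first successes. After that, its successes pay for its own growth.

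**Algorithm walkthrough.** Set
$$L=\lceil10\log T\rceil,\qquad\alpha=\frac1{16L},\qquad\kappa=512L^3.$$
A *block* of $\phi$ is a nonempty set $J=\phi^{-1}(I)$, where $I=\{b2^h+1,\dots,(b+1)2^h\}\subseteq[T]$ is a dyadic interval. Blocks are indexed by the pair $(\phi,I)$. Each clock has at most $2T$ blocks, and at most $L$ of them contain any given round.

The main learner proposes a distribution $q_t$. Tests, which we call *probes*, perturb it to form $p_t$. Both use the multiplier
$$F_{t,a}(\beta)=\frac{1+\beta y_t}{1+\beta z_{t,a}},\qquad y_t=\frac{q_{t,i_t}\ell_{t,i_t}}{p_{t,i_t}},\qquad z_{t,a}=\frac{\mathbf 1\{i_t=a\}\,\ell_{t,a}}{p_{t,a}}.$$

> **Algorithm 1** (input: $\Phi$ and $R$). Begin epoch 1.
>
> *To begin epoch $j$.* Set $\eta=\eta_j=2^{j-1}R/(KT)$ and $\mathcal T=\{2^{-h}/\eta:h=0,1,\dots\}\cap[1,\infty)$. Set $w_{J,a}=1$ for all blocks and arms. Give every clock the share $\sigma_\phi=1/(2M)$ and begin a stage for it.
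>
> *To begin a stage for $\phi$.* Remove its old probes and set its credit to zero. For each block $J$ of $\phi$ and each target $A\in\mathcal T$, independently with probability $\sigma_\phi\eta A$, create a probe $(J,A)$ with state $x=(e^{-L},\dots,e^{-L})\in\mathbb R^K$.
>
> *In round $t$:*
> 1. Set $q_{t,a}\propto\sum_{J\ni t}w_{J,a}$. Let $\mathcal A_t$ be the set of current probes whose block contains $t$. If there are more than $8L$, call the round *overloaded* and set $\mathcal A_t=\emptyset$.
> 2. Toss a fair coin to choose between the following.
>    - *Main round.* Play $p_t=q_t$. For all $J\ni t$ and all $a$, set $w_{J,a}\leftarrow\max\{1,\ w_{J,a}F_{t,a}(\eta)/(1+\eta^2K)\}$.
>    - *Challenge round.* Play $p_t=q_t+\alpha\sum_{\mathcal A_t}(x-\|x\|_1q_t)$. For each probe in $\mathcal A_t$, set $x_a\leftarrow x_aF_{t,a}(1/A)$ for all $a$. If now $\|x\|_1\ge1$, the probe *succeeds*: remove it and add $A$ to its clock's credit.
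> 3. Every clock with credit at least $\kappa\sigma_\phi\eta KT$ *completes* its stage and doubles $\sigma_\phi$.
> 4. Stop if $t=T$. Otherwise, if $\sum_\phi\sigma_\phi>1$, begin the next epoch. If not, begin a new stage for each clock that just completed one.

Current probes have $\|x\|_1<1$. Hence $p_t\ge q_t/2$ in every round, and $p_t\ge\alpha x$ for each probe in $\mathcal A_t$ on a challenge round.

Since $1/\eta_1\le T$, there are at most $L$ targets, each at most $T$. An epoch with $\eta>1$ has no probes and lasts until round $T$, so the number $N$ of epochs is at most $L$. Each clock has at most $L$ stages in an epoch.

Whenever a stage begins, the current shares sum to at most one. Shares double from stage to stage, so
$$\text{the shares of all stages begun in one epoch sum to at most }2.\tag{4}$$

### Proof of Theorem 3.2

Fix a table and a comparator $u=v\circ\phi\in\mathcal U_S$. Split each constant interval of $v$ into its maximal dyadic subintervals, of which there are at most two of each length. Their nonempty preimages form a partition $\mathcal D$ of $[T]$ into at most $(S+1)L$ blocks of $\phi$. On each $J\in\mathcal D$, the comparator plays a single arm $a_J$.

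Write $r_{t,a}=\langle q_t,\ell_t\rangle-\ell_{t,a}$. The regret to $u$ equals
$$\mathbb E\sum_tr_{t,u(t)}-\mathbb E\sum_t\langle q_t-p_t,\ell_t\rangle.\tag{5}$$

For $y,z\ge0$ we have $(1+y)/(1+z)\le1+y-z+z^2$. Let $\mathbb E_t$ average over $i_t\sim p_t$ only. Then $\mathbb E_t[y_t-z_{t,a}]=r_{t,a}$, $\mathbb E_tz_{t,a}^2\le1/p_{t,a}$ and $\mathbb E_ty_t^2\le2$. Consequently, for every $\beta>0$,
$$\mathbb E_tF_{t,a}(\beta)\le1+\beta r_{t,a}+\frac{\beta^2}{p_{t,a}},\qquad\mathbb E_t\frac1{F_{t,a}(\beta)}\le1-\beta r_{t,a}+2\beta^2.\tag{6}$$

**Step 1: show that credit pays for the increasing rates.**

**Lemma 5.1.** $\displaystyle\mathbb E\sum_t\langle q_t-p_t,\ell_t\rangle\ge4L^2KT\,\mathbb E\sum_{j\le N}\eta_j-8L^2R.$

*Proof.* On a challenge round, $\langle q_t-p_t,\ell_t\rangle=\alpha\sum_{\mathcal A_t}\langle x,r_t\rangle$. By (6) and $p_t\ge\alpha x$, the expected increase of $\alpha A\|x\|_1$ for a probe in $\mathcal A_t$ is at most $\alpha\langle x,r_t\rangle+K/A$.

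This quantity starts at $\alpha AKe^{-L}\le K/A$, stays nonnegative, and is at least $\alpha A$ upon success. Summing over rounds and probes gives
$$\mathbb E\sum_t\langle q_t-p_t,\ell_t\rangle\ge\mathbb E\sum_{\text{probes}}\Big(\alpha A\,\mathbf 1\{\text{success}\}-\frac{2K|J|}A\Big).$$

When a stage with share $\sigma$ begins, the conditional expectation of its subtracted terms is
$$\sum_{J,A}\sigma\eta A\cdot\frac{2K|J|}A\le2L^2\sigma\eta KT.$$
By (4), all subtracted terms together have expectation at most $4L^2KT\,\mathbb E\sum_{j\le N}\eta_j$.

In an epoch $j<N$, the total share rises from $1/2$ to more than $1$. Its completed stages therefore have shares summing to more than $1/2$. Its successes contribute at least $\alpha\kappa\eta_jKT/2=16L^2\eta_jKT$. The lemma follows from $2\sum_{j<N}\eta_j=\sum_{j\le N}\eta_j-\eta_1$ and $\eta_1KT=R$. ∎

**Step 2: establish four high-probability properties.** For an interval $I$ of rounds, put $G_{J,a}(I)=\sum_{t\in I\cap J}r_{t,a}$. Define the *witnesses* for target $A$ by
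$$W_A(I)=\{J\in\mathcal D:\ G_{J,a_J}(I)>4LA+2|J|/A\}.$$

**Lemma 5.2.** *With probability $1-O(1/T)$, all of the following hold.*

- *(a) For every interval $I$ inside an epoch of rate $\eta$, and all $J$ and $a$, we have $G_{J,a}(I)\le6L/\eta+3\eta K|J|$.*
- *(b) No round is overloaded.*
- *(c) If $I$ is an initial segment of a stage of $\phi$, every probe $(J,A)$ of that stage with $J\in W_A(I)$ succeeds by the end of $I$.*
- *(d) For every such $I$ and every target $A$, the stage creates at least $\sigma\eta A|W_A(I)|/2-L$ of these probes, where $\sigma$ is its share.*

*Proof.* (a) Since $\langle q_t,r_t\rangle=0$, the first bound in (6) shows that the main update, before the maximum with $1$ is taken, does not increase the expected total weight. Taking the maximum adds at most $2T^3$, and resets only lower weights. The expected total after any update is thus at most $2T^3(T+1)\le e^L$. In each round, it exceeds $e^{2L}$ with probability at most $e^{-L}$.

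Fix $J$, $a$ and the first round of $I$, and let $I$ grow until the epoch ends. By the second bound in (6) and the fair coin,
$$w_{J,a}^{-1}\exp\Big(\frac\eta2G_{J,a}(I)-\eta^2(K+1)|I\cap J|\Big)$$
is a supermartingale that starts at most at $1$. Here the weight is read before any reset. By Ville's maximal inequality, it stays below $e^L$ except with probability $e^{-L}$. Combining this with $w_{J,a}\le e^{2L}$ gives (a).

(b) Fix an epoch index and a round $t$. Let $Y$ count the probes created in that epoch whose block contains $t$. We have $\sum_{A\in\mathcal T}\eta A\le2$, so by (4) the conditional creation probabilities sum to at most $4L$. Hence $\mathbb Ee^Y\le e^{4(e-1)L}\le e^{7L}$, and $\mathbb P(Y>8L)\le e^{-L}$.

(c) Fix a probe and an arm $a$. Summing over the rounds so far in which the probe belongs to $\mathcal A_t$, the process
$$x_a^{-1}\exp\sum_t\Big(\frac{r_{t,a}}{2A}-\frac1{A^2}\Big)$$
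is a supermartingale by (6) and the fair coin. It starts at $e^L$, so it stays below $e^{2L}$ except with probability $e^{-L}$. A probe that has not succeeded has $x_a<1$. Together with (b), this forces $G_{J,a}(I)\le4LA+2|J|/A$.

(d) The endpoints of a stage depend on the probes, so we argue for fixed endpoints first. Draw all routing coins and all seeds for main-round actions in advance, and call them $\omega$. Independently draw the creation indicators for every epoch index, clock, share, block and target.

Fix an epoch index, its starting round, a share $\sigma$, a target $A$ and an interval $I$. The main learner run from that starting round without restarts is a function of $\omega$ alone, because the table is fixed and challenge rounds do not update it. The corresponding set $W_A(I)$ is then also a function of $\omega$.

Given $\omega$, the number $Y$ of selected witnesses is binomial with mean $\mu=\sigma\eta A|W_A(I)|$. Since $\mathbb E[e^{-Y}\mid\omega]\le e^{-\mu/2}$, we have $Y\ge\mu/2-L$ except with probability $e^{-L}$. There are at most $L^3T^3$ fixed choices, and they cover everything the algorithm can realize.

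Altogether we have excluded $O(L^3T^4)$ events, each of probability at most $e^{-L}\le T^{-10}$. ∎

**Step 3: bound the main learner's regret during a stage.** Work on the event of Lemma 5.2. Consider a stage of $\phi$ with share $\sigma\ge1/(2M)$, and let $I$ consist of all its rounds except the last. At the end of $I$, its credit is below $\kappa\sigma\eta KT$. By (c) and (d),
$$A\big(\sigma\eta A|W_A(I)|/2-L\big)\le\kappa\sigma\eta KT,\qquad\text{so}\qquad A|W_A(I)|\le\frac{2\kappa KT}A+\frac{4LM}\eta.$$
We also have $A|W_A(I)|\le A|\mathcal D|$. Taking the smaller bound gives
$$A|W_A(I)|\le\sqrt{2\kappa|\mathcal D|KT}+4LM/\eta.\tag{7}$$

Write $G_J=G_{J,a_J}(I)$. Call $J\in\mathcal D$ *large* if $G_J>\max\{24L\sqrt{|J|},\,6\eta K|J|\}$. The remaining blocks contribute at most $24L\sqrt{|\mathcal D|T}+6\eta KT$ in total.

For a large block, (a) gives $G_J\le12L/\eta$. Hence some $A=2^{-h}/\eta$ with $h\ge0$ satisfies
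$$\frac{G_J}{24L}<A\le\frac{G_J}{12L}.$$
Since $A>\sqrt{|J|}\ge1$, this $A$ is a target. Moreover $4LA+2|J|/A<12LA\le G_J$, so $J\in W_A(I)$. The large blocks therefore contribute at most $24L\sum_{A\in\mathcal T}A|W_A(I)|$.

Apply (7), add one for the omitted round, and sum over the at most $L$ stages of $\phi$ in epoch $j$. This yields
$$\sum_{t\in\text{epoch }j}r_{t,u(t)}\le O\Big(L^5\sqrt{(S+1)KT}+\frac{L^4M}{\eta_j}\Big)+6L\eta_jKT.\tag{8}$$

**Step 4: sum over epochs.** Summing (a) over $\mathcal D$ gives a second bound on the left side of (8), namely $6L^2(S+1)/\eta_j+3\eta_jKT$.

Sum either bound over epochs, using $N\le L$ and $\sum_j1/\eta_j\le2KT/R$. The failure event of Lemma 5.2 adds $O(1)$ in expectation. In (5), Lemma 5.1 cancels the terms proportional to $\sum_j\eta_j$, because $6L\le4L^2$. We conclude that
$$\mathrm{Reg}_S=O\Big(L^2R+\min\Big\{L^2(S+1)\frac{KT}R,\ \ L^6\sqrt{(S+1)KT}+L^4M\frac{KT}R\Big\}\Big).\qquad∎$$

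## 6 Conclusion

Free adaptation to the number of switches depends on knowing how the rounds are ordered, as well as on obliviousness. It extends to any polylogarithmic number of candidate clocks, costs $\tilde\Theta(M^{1/4})$ for the worst family of $M\le(T/K)^{2/7}$ clocks, and fails by a polynomial factor when the period is unknown.

Our trade-off for unknown periods is tight in a polynomial range of $S$, but we do not determine it for all $S$. For two arms, $\rho(\Phi_{\rm per})$ lies between $\tilde\Omega(T^{1/20})$ and $\tilde O(T^{1/6})$. The upper bound follows from Theorem 3.2 with $R$ of order $T^{2/3}$, together with $\mathrm{Reg}_S\le T$. The exact exponent remains open.

## Appendix A: Omitted Details in Section 3

### A.1 Proof of Theorem 3.3

Include $\phi_T$ in the family, so that (1) gives the first term. Let $s=\lfloor\min\{S/3,(M-1)/200\}\rfloor$ and $m=200s^2$. By assumption, $R\ge Ks^2$.

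Two cases follow from (1) alone. If $s<8$, the second term is $O(\sqrt{KT})$. If $s\ge8$ and $m>T/(24\log T)$, then $sKT/R\le T/s=O(\sqrt{T\log T})$, so the second term is $O(\sqrt T)$.

In the remaining case, set
$$k=\Big\lceil\frac{280R^2\log^3T}{K^2s^4}\Big\rceil\ge8\log T,\qquad n=\Big\lfloor\frac{mk}{8\log T}\Big\rfloor\ge\frac{mk}{16\log T}.$$
With $\Delta$ as in Proposition 4.2, these choices give $Kn\Delta/16\ge R$ and $\Delta\ge cKs^2/(R\log^2T)$. The theorem therefore follows once we find an $(n,k)$-spread list of $200s$ cell maps.

Since $m/(200s)=s$, the second condition of Definition 4.1 holds if no set $X$ with $|X|\le n$ has $m$ heavy cells across the whole list. For a collection of $m$ cells, let $d(t)$ be the number of them that contain $t$. It suffices to show that, for every such collection and every such $X$,
$$\sum_{t\in X}d(t)\le mk.\tag{9}$$

**General clocks.** Choose $200s$ independent uniformly random maps $[T]\to[m]$, each serving as both a clock and a cell map. By the Chernoff bound, some cell has fewer than $T/(4m)$ rounds with probability at most $T^2e^{-T/(8m)}\le1/T$.

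For a fixed collection and a fixed $X$, the sum in (9) is a sum of independent Bernoulli variables, one for each clock and each $t\in X$. Its mean is $|X|\le n$, so it exceeds $mk$ with probability at most $e^{2n-mk}$. There are at most $T^{2m}$ collections and $T^{2n}$ sets $X$. Thus (9) fails with probability at most
$$\exp(2m\log T+4n\log T-mk)\le e^{-mk/4}.$$
The two failure probabilities sum to less than one, so a suitable list exists.

**Periodic clocks.** Suppose that $8\log M\cdot\log(KM)\le\log T$. The interval $[m,m^2]$ contains at least $m^2/(2\log m)-m\ge200s$ primes. Take the maps $g_P$ from Step 4 of Section 4 for $200s$ of them. These primes are at most $M^4\le T$, so all cells are large enough.

Let $r=\lceil\log(KM)\rceil+1\le2\log(KM)$. Any $r$ of the primes have product at most $T$. By the Chinese remainder theorem, $r$ cells of distinct clocks share at most $2T(2/m)^r$ rounds. Distinct cells of one clock are disjoint. Hence
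$$\sum_t\binom{d(t)}r\le\binom mr\,2T\Big(\frac2m\Big)^r\le\frac{2^{r+1}T}{r!}.$$

Put $\theta=4\log T$. Since $M>1600$, the hypothesis gives $\theta\ge2r$ and $\theta/4\ge e^2$. For $d\ge\theta$ we have $\binom dr\ge d\,\theta^{r-1}/(2^rr!)$. Therefore
$$\sum_{t\in X}d(t)\le n\theta+\frac{8T}{(\theta/4)^{r-1}}\le\frac{mk}2+\frac{8T}{(KM)^2}.$$
Finally, $R^2\ge KT$ gives $mk\ge56000\,T/(Ks^2)\ge16T/(KM)^2$. This proves (9). ∎

### A.2 Proof of Corollary 3.4

For the first claim, put $\rho_0=(Q/K)^{1/10}$, $R=\rho_0\sqrt{KT}$ and $S=\lfloor\rho_0^4/\log T\rfloor$. If $S<24$ or $T$ is bounded by an absolute constant, (1) suffices.

Otherwise $23S^2\le Q/2$ and $S^3K^2T/R^2\le Q/\log^3T$. The interval $[Q/2,Q]$ then contains enough primes for Theorem 3.1. Every algorithm satisfies either $\mathrm{Reg}_0>\rho_0\sqrt{KT}$ or
$$\frac{\mathrm{Reg}_S}{\sqrt{(S+1)KT}}\ge\frac{c\sqrt S}{\rho_0\log T}\ge\frac{c\,\rho_0}{\log^{3/2}T}.$$

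For the second claim, take $R=M^{1/4}\sqrt{KT}$. The upper bound follows from Theorem 3.2 and $\min\{S+1,M\}\le\sqrt{(S+1)M}$. For the lower bound, $M\le(T/K)^{2/7}$ is equivalent to $M^2\le R/K$, so Theorem 3.3 applies with $S=M$. Every algorithm then has either $\mathrm{Reg}_0>M^{1/4}\sqrt{KT}$ or $\mathrm{Reg}_M\ge cM^{1/4}\sqrt{MKT}/\log^2T$. ∎
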